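# How much differencing can a test for homogeneity of variance withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet tests for a change in variance are attractive because polynomial trends and unit roots do not affect their level. Kouamo, Moulines and Roueff constructed such a test for Gaussian processes with a stationary $K$-th difference, $K$ and the scales being fixed. We determine how large $K$ can be for any test.

Let a Gaussian white noise of length $n$ change its variance at time $k\le n/2$, and let $K/n$ stay bounded away from one. The critical order is $K=2\sqrt{k(n-k)}$. We find the exact width of the transition and, for known $k$, the order of the smallest detectable change. For a class of spectral changes confined to frequencies $|\lambda|\le\lambda_0$, with $k\lambda_0\to\infty$, the critical order is multiplied by $\sin(\lambda_0/2)$.

We then allow any known differencing operator with $K$ unit roots. When $k/n\to\kappa\in(0,1/2]$, the worst-case critical value of $K/n$ is $\min\{2\sqrt{\kappa(1-\kappa)},\,1-\kappa\}$. Below it, variance changes in white noise are detected at the rate $n^{-1/2}$, wherever the roots lie. Above it, ordinary or seasonal differencing defeats every test.

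Our tests have finite-sample level for Gaussian processes with centered stationary differences, whatever their spectrum.

## 1 Introduction

A test for a change in variance is of little use if a trend or a long memory can trigger it, and the null hypothesis has therefore been enlarged several times. Inclán and Tiao (1994) treated independent observations by cumulative sums of squares. Whitcher et al. (2002) applied these sums to the wavelet coefficients of a long memory series. Kouamo, Moulines and Roueff (2011) accounted for the dependence between the coefficients. Their W2-CUSUM statistic has the same limit for all Gaussian processes whose $K$-th difference is centered and stationary with a smooth spectral density, provided the wavelet has at least $K$ vanishing moments.

Their results keep $K$ and the scales fixed, so they do not show what this protection costs. A filter with $K$ vanishing moments spans at least $K+1$ observations. One might thus expect a change at time $k$ to be lost when $K$ exceeds $k$, since no coefficient is then computed from the first regime alone. Counting dimensions suggests instead that $K$ could approach the sample size $n$.

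The answer lies between the two. For the operator $\Delta^K$, put
$$k_*=\tfrac12\big(n-\sqrt{n^2-K^2}\big),\qquad N=(k-k_*)_+^{3/2}\,k^{-1/2}. \tag{1}$$
For $k\le n/2$, the inequality $k>k_*$ is equivalent to $K<2\sqrt{k(n-k)}$. Theorem 1 shows that, when $K/n$ is bounded away from one, $N$ is the effective sample size for a variance change in Gaussian white noise. A fixed change can be detected consistently if and only if $N\to\infty$. Theorem 2 gives the corresponding boundary for changes confined to coarse scales, where it matters however slowly $K$ grows.

Seasonal and cyclical models place unit roots at other frequencies. Theorem 3 finds the worst configuration of $K$ roots when $k$ is proportional to $n$. Only two configurations compete. All roots at $1$ is the worst for $k/n<1/5$, and equally spaced roots is the worst for $1/5<k/n\le1/2$.

The closest statistical bound that we know is due to Moen (2024), who obtains the minimax rate for a variance change in independent, centered observations. For polynomial trends, the location $k_*$ is known in approximation theory as the edge of the saturated region of the discrete Chebyshev polynomials (Rakhmanov, 1996). Baik et al. (2007) describe the Airy scaling at such edges for degrees proportional to $n$, and the order $\sqrt{k(n-k)}$ also appears in Paturi (1992). We prove the non-asymptotic estimates that the testing problem needs.

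For general roots, the problem leads to leverage scores of exponential sums. Bounds on these are given and reviewed by Erdélyi, Musco and Musco (2020), and Zhang (2026) treats points outside the observation interval. What we need is the exact number of frequencies at which a leverage score can approach one. Proposition 3 gives this number to first order. To our knowledge, it and the three detection boundaries are new.

Section 2 sets up the hypotheses and the filters. Section 3 studies the projection that removes the trends, first for one frequency and then for several. Section 4 constructs the test statistics, and Section 5 proves the upper and lower bounds on power. Section 6 gives examples.

## 2 The filters of a $K$-th order difference stationary process

**The hypotheses.** Let $\mathcal Q_K$ be the set of real polynomials $q(z)=\sum q_iz^i$ of degree $K<n$ with all roots on the unit circle. The null hypothesis $\mathcal H_0(q)$ consists of the laws of Gaussian vectors $(X_1,\dots,X_n)$ for which
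$$Y_t=\sum_{i=0}^Kq_iX_{t-i},\qquad K<t\le n,$$
is centered with a Toeplitz covariance matrix. The choice $q=(1-z)^K$ gives $Y=\Delta^KX$. The polynomial $q$ is known.

Under the alternative $\mathbb P_{k,\delta}$, where $1\le k\le n/2$ and $\delta>-1$, the $X_t$ are independent, centered and Gaussian. Their variance is $1+\delta$ for $t\le k$ and $1$ afterwards. Later changes reduce to this case by reversing time and rescaling.

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every law in $\mathcal H_0(q)$. A sequence of alternatives is *detectable* if some sequence of tests has levels tending to $0$ and powers tending to $1$.

**Admissible filters.** Identify $h\in\mathbb C^L$ with $h(z)=\sum_{t=1}^Lh_tz^{t-1}$, keeping the Euclidean norm. Let $V_L$ be the subspace of multiples of $q$ and $P_L$ the orthogonal projection onto it. This matrix is real, and we write $P=P_n$.

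Since $z^Kq(1/z)=\pm q(z)$, the space $V_L$ is invariant under time reversal. For the same reason, if $h\in V_L$, then $\sum_th_tX_{t+i}$ is a linear combination of $Y_{K+1+i},\dots,Y_{L+i}$ whose coefficients do not depend on $i$. The vectors $PX$ and $Y$ determine each other linearly.

**Discrete Chebyshev polynomials.** Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials on $\{1,\dots,n\}$. For $q=(1-z)^K$, the space $V_n$ consists of the filters with $K$ vanishing moments and is spanned by the $p_r$ with $r\ge K$. Put $\sigma(x)=x(n-x)$ and
$$(\mathcal Lu)_t=\sigma(t)(u_t-u_{t+1})+\sigma(t-1)(u_t-u_{t-1}).$$
We use two classical identities (Koekoek et al., 2010, Section 9.5, with $\alpha=\beta=0$):
$$\mathcal Lp_r=r(r+1)p_r, \tag{2}$$
$$t\,p_r=a_{r+1}p_{r+1}+\frac{n+1}2p_r+a_rp_{r-1},\qquad a_r=\frac r2\sqrt{\frac{n^2-r^2}{4r^2-1}},\quad a_0=0. \tag{3}$$

**Reduction to the residuals.** The next lemma allows us to bound the power of every test, without assuming that it is invariant to trends. We write KL for the Kullback–Leibler divergence.

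**Lemma 1.** *Let $X$ and $X^0$ be centered nonsingular Gaussian vectors, $X^0$ having a Toeplitz covariance matrix. There is a vector $X'$ with law in $\mathcal H_0(q)$ such that $\mathrm{KL}(X\,\|\,X')\le\mathrm{KL}(PX\,\|\,PX^0)$.*

*Proof.* Gaussian regression gives $X=APX+Z$, with $Z$ centered and independent of $PX$. Then $PZ$ is both a function of $PX$ and independent of it, so $PZ=0$ and $PAP=P$. Take $X^0$ independent of $Z$ and set $X'=APX^0+Z$. Since $PX'=PX^0$, the law of $X'$ is in $\mathcal H_0(q)$. The bound is the data processing inequality. ∎

Recall that a bounded divergence from a null law, along a subsequence, rules out detectability.

## 3 Asymptotic behavior of the residual projection

### 3.1 The single-frequency case

In this subsection $q=(1-z)^K$, $k\le n/2$ and $K\le\theta n$ for a fixed $\theta<1$. Positive constants $c,C$ depend only on $\theta$. We put $\ell=k-k_*$ and $\rho=\sqrt{1-\theta^2}$, so that $n-2k_*\ge\rho n$.

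We first bound the number of residual degrees of freedom before time $k$.

**Proposition 1.** *The sum $R_k=\sum_{t\le k}P_{tt}$ satisfies $R_k\le C(1+N)$. If $k\le k_*$, then*
$$R_k\le C\exp\{-c(k_*-k)^{3/2}k_*^{-1/2}\}.$$

*Proof.* If $k\ge2k_*$, then $R_k\le k\le2^{3/2}N$. If $k<2k_*<2$, then $R_k\le2$. We may therefore assume $k_*\ge1$ and $k<2k_*$.

**Step 1.** By (2), $P\preceq(\mathcal L/K^2)^d$ for every integer $d\ge1$. Write $\mathcal L=\nabla^T\mathrm{diag}(\sigma(1),\dots,\sigma(n-1))\nabla$, where $\nabla$ is the first difference matrix. Expanding the product gives
$$(\mathcal L^d)_{tt}\le\sum\ \prod_{i\text{ odd}}\sigma(x_i).$$
The sum is over walks $x_0,\dots,x_{2d}$ in $(0,n)$ with steps $\pm\frac12$ and $x_0=x_{2d}=t-\frac12$. Since $\log\sigma$ is concave and $4\sigma(k_*)=K^2$,
$$\sigma(x)\le\frac{K^2}4e^{\beta(x-k_*)},\qquad\beta=\frac{\sigma'(k_*)}{\sigma(k_*)}\in\Big[\frac\rho{k_*},\frac1{k_*}\Big].$$
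Insert this bound and extend the sum to all $\binom{2d}d\le4^d/\sqrt d$ closed walks.

For a uniformly chosen closed walk, the positions of the upward steps form a sample of size $d$ drawn without replacement. The variable $\sum_{i\text{ odd}}(x_i-x_0)$ is the centered sum, over this sample, of the number of odd indices at or after each position. These numbers lie in $[0,d]$. By Hoeffding (1963, Theorem 4), exponential moments of such a sum are at most those for sampling with replacement. Hoeffding's lemma then bounds the exponential moment of order $\beta$ by $e^{\beta^2d^3/8}$. Hence
$$P_{tt}\le d^{-1/2}\exp\{\beta d(t-\tfrac12-k_*)+\beta^2d^3/8\}.$$
Summing the geometric series, we obtain
$$R_k\le\beta^{-1}d^{-3/2}\exp\{\beta d\ell+\beta^2d^3/8\}. \tag{4}$$

**Step 2.** Take $d=\lceil\min(k_*/\ell_+,k_*^{2/3})\rceil$. The exponent in (4) is at most $3$, and the prefactor is at most $C(1+N)$. This proves the first bound, and also the second when $|\ell|\le k_*^{1/3}$.

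For $\ell<-k_*^{1/3}$, take $d=\lceil\sqrt{|\ell|/\beta}\,\rceil\ge k_*^{2/3}$. The prefactor is at most $1/\rho$. Since $-x+x^3/8\le-7/8$ on $[1,2]$, the exponent is at most $-\frac78\beta^{1/2}|\ell|^{3/2}$. ∎

Conversely, beyond $k_*$ there are admissible filters which, although nearly as long as the sample, are concentrated just before $k$.

**Proposition 2.** *There is $N_0=N_0(\theta)$ with the following property. Suppose $N\ge N_0$, and put $s=\lfloor\rho\ell/12\rfloor$ and $L=n-2s+1$. Then there are a real unit vector $h\in V_L$ and a point $t_0\in[k-3s/2,k-s/2]$ such that*
$$\sum_t(t-t_0)^2h_t^2\le B^2,\qquad B=Cs/N. \tag{5}$$

*Proof.* Since $\ell\ge N$, we may take $s$ as large as needed. We use the polynomials $p_r$ on $\{1,\dots,L\}$. Put
$$x_0=k-3s,\qquad\Omega=L/2-x_0\ge n/2-k+2s,\qquad r(x)=2\sqrt{x(L-x)},$$
and let $I$ be the set of integers in $[r(x_0),r(x_0+s/8)]$.

We have $\sigma(k)-\sigma(k_*)=\ell(n-k-k_*)\ge\rho n\ell/2$. Thus $x_0(L-x_0)\ge\sigma(k)-3sn\ge\sigma(k_*)$, and $I\subset[K,L-1]$. Also $n/2-k+\ell\ge\rho n/2$, so $n/2-k+s\ge cn$. Hence $r'\ge c\sqrt{n/k}$ on $[x_0,x_0+s/8]$, and
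$$|I|\ge cs\sqrt{n/k}.$$

Let $J$ be the compression of multiplication by $t$ to the span of the $p_r$, $r\in I$. For $r\in I$, the number $\frac12\sqrt{L^2-r^2}$ lies in $[\Omega-s/8,\Omega]$, and $2a_r$ exceeds it by at most $L/(8r^2)\le1$. By (3), $J$ is therefore within $s/8$, in operator norm, of the tridiagonal matrix with diagonal $(L+1)/2$ and off-diagonal $\Omega/2$. The eigenvalues of the latter are
$$x_0+\tfrac12+\Omega(1-\cos\phi_i),\qquad\phi_i=\pi i/(|I|+1),\quad 1\le i\le|I|.$$
The condition $\Omega(1-\cos\phi)\in[7s/4,2s]$ defines an interval of length at least $c\sqrt{s/n}$, because $\Omega\sin\phi\le\sqrt{2ns}$ on it. This interval contains at least $cN$ of the $\phi_i$. By Weyl's inequality, $J$ has at least $cN$ eigenvalues in $[k-3s/2,k-s/2]$.

Three of these lie within $Cs/N$ of a point $t_0$ of that interval. Some unit combination $h$ of their eigenvectors has zero coordinates at both ends of $I$. By (3), multiplication by $t$ acts on this $h$ exactly as $J$ does, which gives (5). ∎

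### 3.2 The multiple-frequency case

For general $q$, the entry $P_{kk}$ is the squared distance from the unit spike at $k$ to the space of trends annihilated by $q$. For simple roots, this space is spanned by $K$ complex sinusoids. Define
$$\theta_*(\kappa)=\min\big\{2\sqrt{\kappa(1-\kappa)},\ \max(\kappa,1-\kappa)\big\}.$$

**Proposition 3.** *Let $K/n\to\theta$ and $k/n\to\kappa\in(0,1)$, and let $q\in\mathcal Q_K$ depend on $n$ in any way. If $P_{kk}\to0$, then $\theta\ge\theta_*(\kappa)$.*

*Remark 1.* The constant is sharp. By Proposition 1, $(1-z)^K$ gives $P_{kk}\to0$ when $2\sqrt{\kappa(1-\kappa)}<\theta<1$. For $1-z^K$, we have $P_{kk}=0$ as soon as $n-K<k\le K$.

*Remark 2.* The basis in Step 1 below is the one associated with paraorthogonal polynomials (see Simon, 2005). Superharmonic majorants, used in Steps 3 and 4, are a classical tool for sharp conjugate function inequalities (Pichorides, 1972).

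*Proof.* We may assume $\kappa\le1/2$ and $\theta<1$. Put $m=n-K$. We first complete $q$ by $m$ further roots on the circle. We then magnify the neighborhood of a typical added root and bound the density of added roots there. A mean value inequality turns this local bound into a bound on $m$.

**Step 1.** Multiplication by $z$ maps $V_{n-1}$ isometrically into $V_n$. Extend it to a unitary operator $S$ on $V_n$, with orthonormal eigenvectors $h^{(1)},\dots,h^{(m)}$ and eigenvalues $\xi_1,\dots,\xi_m$. The map $v\mapsto zv-Sv$ has rank one, so
$$(z-\xi_i)h^{(i)}=c_iH,\qquad c_i\ne0,$$
for a single $H\in V_{n+1}$. Linear independence forces the $\xi_i$ to be distinct, and $H$ is a constant multiple of $q\prod_i(z-\xi_i)$. Each $h^{(i)}$ thus has $n-1$ roots on the circle, whence $|h^{(i)}_t|=|h^{(i)}_{n+1-t}|$.

Put $\varepsilon_n=(P_{kk}+1/n)^{1/4}$ and $G=\{i:\sqrt n|h_k^{(i)}|\le\varepsilon_n\}$. Since $\sum_i|h_k^{(i)}|^2=P_{kk}$, we have $|G|/n\to1-\theta$.

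For $l\ne i$, let $d=|\xi_l-\xi_i|$ and consider the polynomial $v=h^{(i)}/(z-\xi_l)$. It satisfies
$$\frac{c_i}{c_l}h^{(l)}=h^{(i)}+(\xi_l-\xi_i)v,\qquad|v_t|=\Big|\sum_{r\le t}h_r^{(i)}\xi_l^{r-1}\Big|\le\sqrt n .$$
In particular $\|v\|\le n$. Taking the scalar product of the first identity with $h^{(i)}$ gives $nd\ge1$. Taking norms gives $|c_i/c_l|\le1+nd$. If $i,l\in G$, its $k$-th coordinate gives $d|v_k|\le(2+nd)\varepsilon_n/\sqrt n$. Hence
$$n^{-1/2}\Big|\sum_{t\le k}h_t^{(i)}\xi_l^{t-1}\Big|\le3\varepsilon_n\qquad(i,l\in G,\ i\ne l). \tag{6}$$

**Step 2.** Let $g_i$ equal $\sqrt n\,h_t^{(i)}\xi_i^{t-1}$ on $[(t-1)/n,t/n)$ for $1\le t\le n$, and zero elsewhere. Let
$$\Lambda_i=\{x\in\mathbb R:\ \xi_ie^{\mathrm ix/n}=\xi_l\text{ for some }l\in G\}.$$
The function $g_i$ has unit $L^2$ norm. By Step 1, distinct points of $\Lambda_i$ are at distance at least $1$.

On $V_n$, the map $v\mapsto z^rv-S^rv$ has rank at most $r$ and norm at most $2$. Its squared Hilbert–Schmidt norm is thus at most $4r$. With $\eta=r/n$, this reads
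$$\sum_i\|g_i(\cdot-\eta)-g_i\|_2^2\le4n\eta .$$
The left side is affine between multiples of $1/n$, so the bound holds for all $\eta\ge0$.

Choose $i$ uniformly in $G$. Integrating the last bound against $\eta^{-3/2}d\eta$ on $(0,1)$ shows that the Sobolev norm $\|g_i\|_{H^{1/4}}$ is bounded in mean square. Hence $g_i$ is tight in $L^2[0,1]$. The $1$-separated sets containing $0$ form a compact metrizable space under vague convergence of their counting measures. Passing to a subsequence and using Skorokhod's representation, we may assume that $(g_i,\Lambda_i)\to(g,\Lambda)$ almost surely. Then $\|g\|_2=1$ and $|g(x)|=|g(1-x)|$, and (6) gives
$$\int_0^\kappa g(y)e^{\mathrm ixy}\,dy=0\qquad\text{for all }x\in\Lambda\setminus\{0\}. \tag{7}$$

In the unit disk, define
$$F(z)=\frac1n\sum_{H(\xi)=0}\frac{\xi+z}{\xi-z}=1-\frac{2zH'(z)}{nH(z)},\qquad p(z)=\frac1n\sum_{l\in G}\mathrm{Re}\frac{\xi_l+z}{\xi_l-z},$$
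counting roots with multiplicity. Then $F(0)=1$ and $0<p\le\mathrm{Re}\,F$.

Write $\hat g(\zeta)=\int g(x)e^{\mathrm i\zeta x}dx$. Direct integration shows that $\zeta\hat g_i(\zeta)$ is a nonzero constant multiple of $H(\xi_ie^{\mathrm i\zeta/n})$. By Hurwitz's theorem, $\hat g$ has no zero in the half-plane $\mathrm{Im}\,\zeta>0$. In that half-plane,
$$\begin{aligned}F(\xi_ie^{\mathrm i\zeta/n})&\to\Phi(\zeta)=1+2\mathrm i\Big(\frac{\hat g'(\zeta)}{\hat g(\zeta)}+\frac1\zeta\Big),\\ p(\xi_ie^{\mathrm i\zeta/n})&=\sum_{x\in\Lambda_i}\frac{2\,\mathrm{Im}\,\zeta}{|\zeta-x|^2}\to\Psi(\zeta)=\sum_{x\in\Lambda}\frac{2\,\mathrm{Im}\,\zeta}{|\zeta-x|^2}.\end{aligned} \tag{8}$$
The equality in the second line is the periodization formula for the Poisson kernel, and separation controls the tails of the sums. We have $0<\Psi\le\mathrm{Re}\,\Phi$.

**Step 3.** Let $a$ be the left end of the support of $g$. By symmetry, $a<1/2$. The function $\hat g$ is entire, belongs to the Hardy space $H^2$ of the upper half-plane, and has no zero there. By the canonical factorization (Garnett, 1981, Chapter II) and the Paley–Wiener theorem, it is $e^{\mathrm ia\zeta}$ times an outer function. Therefore
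$$\frac{\hat g'(\zeta)}{\hat g(\zeta)}=\mathrm ia+\frac1{\pi\mathrm i}\int\frac{\log|\hat g(x)|}{(x-\zeta)^2}dx,\qquad\int\frac{\big|\log|\hat g(x)|\big|}{1+x^2}dx<\infty .$$
Fix $w$ with $\mathrm{Im}\,w>0$. By dominated convergence,
$$\Phi(yw)\to\tau=1-2a\in(0,1]\qquad(y\to\infty).$$
It follows that $\limsup\Psi(yw)\le\tau$.

If $\tau>1-2\kappa$, that is $a<\kappa$, there is a second bound. In this case the Fourier transform in (7) is not identically zero. We use the Cartwright–Levinson theorem (Levin, 1996, Lecture 17): if the support of a nonzero $L^2$ function has a convex hull of length $b$, its Fourier transform has $br/(2\pi)+o(r)$ zeros of modulus at most $r$ in each of the left and right half-planes. By (7), every vague limit of $y^{-1}\sum_{x\in\Lambda}\delta_{x/y}$ thus has density at most $\kappa/(2\pi)$. Using separation for the tails, we get $\limsup\Psi(yw)\le\kappa$.

We now majorize the two bounds by one function. For $\mathrm{Re}\,v>0$, put
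$$u_0(v)=\mathrm{Re}\,v-\Big|\mathrm{Re}\sqrt{v^2-(1-2\kappa)^2}\Big|,\qquad u=u_0+(\kappa-u_0(1))_+ .$$
The function $|\mathrm{Re}\sqrt\zeta|=\sqrt{(|\zeta|+\mathrm{Re}\,\zeta)/2}$ is subharmonic. Hence $u_0$ is continuous and superharmonic, and the triangle inequality shows that it is nonnegative. It equals $\tau$ at each $\tau\in(0,1-2\kappa]$ and is nonincreasing on $(1-2\kappa,1]$. So $u(\tau)\ge\tau$ on the first interval and $u(\tau)\ge\kappa$ on the second.

In both cases $u(\tau)>0$ and $\limsup\Psi(yw)\le u(\tau)$. Thus, almost surely, for every $w$,
$$\big(1-u(\Phi(yw))/\Psi(yw)\big)_+\to0\qquad(y\to\infty). \tag{9}$$
Note also that $u(1)=\max\{1-2\sqrt{\kappa(1-\kappa)},\kappa\}=1-\theta_*(\kappa)$.

**Step 4.** Let $\Theta=(1-u(F)/p)_+$, so that $0\le\Theta\le1$ and $p\le u(F)+p\,\Theta$. Average this inequality over the circle $|z|=e^{-y/n}$. The mean of $p$ is $|G|/n$. By superharmonicity, the mean of $u(F)$ is at most $u(F(0))=u(1)$. Unfolding each Poisson kernel in $p\,\Theta$ onto the real line gives
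$$\frac{|G|}n\le u(1)+\frac1n\sum_{i\in G}\int_{\mathbb R}\Theta\big(\xi_ie^{\mathrm iy(x+\mathrm i)/n}\big)\frac{dx}{\pi(1+x^2)} .$$
Let $n\to\infty$ using (8), and then $y\to\infty$ using (9). By bounded convergence the last term disappears, leaving $1-\theta\le1-\theta_*(\kappa)$. ∎

## 4 Test statistics

The level must hold for every spectrum, so we replace the Bartlett estimator by a normalization without a bandwidth. Let $U_1,U_2$ be centered Gaussian vectors of the same dimension, and let $\mathcal T$ be a linear space of symmetric matrices. Let $\hat v$ be the Frobenius norm of the orthogonal projection of $U_1U_1^T$ onto $\mathcal T$. With the convention $0/0=0$, put
$$D=\|U_1\|^2-\|U_2\|^2,\qquad T=|D|/\hat v .$$

**Lemma 2.** *Let $x>0$. If $U_1$ and $U_2$ have the same covariance matrix $\Sigma\in\mathcal T$, then*
$$\mathbb P(T>x)\le10x^{-2/5}. \tag{10}$$
*In general, if $\mathrm{Var}\,D\le v^2$, $\mathbb E\hat v^2\le v^2$ and $\mathbb ED\neq0$, then*
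$$\mathbb P(T\le x)\le4(1+x^2)v^2/(\mathbb ED)^2. \tag{11}$$

*Proof.* For (10), we may assume $\|\Sigma\|_F=1$. Then $\mathbb ED^2\le8$ and $\hat v\ge Q=U_1^T\Sigma U_1$. The variable $Q$ is a convex combination of independent $\chi_1^2$ variables, so $\mathbb Ee^{-yQ}\le(2y)^{-1/2}$. Taking $y=1/(2\epsilon)$ gives $\mathbb P(Q\le\epsilon)\le\sqrt{e\epsilon}$. Hence $\mathbb P(T>x)\le\sqrt{e\epsilon}+8/(x\epsilon)^2$, and we choose $\epsilon=x^{-4/5}$.

For (11), the event $T\le x$ implies $|D|\le|\mathbb ED|/2$ or $\hat v\ge|\mathbb ED|/(2x)$. Apply Chebyshev's inequality to both. ∎

In particular, alternatives with $|\mathbb ED|/v\to\infty$ are detectable, provided (10) applies under the null. We use two versions of $T$. To compute $v$, we suppose that $X$ is centered Gaussian with covariance at most $bI$.

**The scalogram statistic.** Let $h\in V_L$ be a real unit vector, where $L=n-2s+1$, and let $W_i=\sum_th_tX_{t+i}$. Take $U_1=(W_0,\dots,W_{s-1})$ and $U_2=(W_s,\dots,W_{2s-1})$, and let $\mathcal T$ be the space of symmetric Toeplitz matrices. Then (10) holds under $\mathcal H_0(q)$, and
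$$\hat v^2=\sum_{|\tau|<s}\frac1{s-|\tau|}\Big(\sum_{i=0}^{s-1-|\tau|}W_iW_{i+|\tau|}\Big)^2 .$$

Put $\gamma_h(\tau)=\sum_th_th_{t+\tau}$ and $\Xi=\sum_{|\tau|<s}\gamma_h(\tau)^2$. The covariance of $r\le s$ consecutive $W_i$ is at most $b\,(\gamma_h(i-i'))_{i,i'}$, so its squared Frobenius norm is at most $b^2r\Xi$. Moreover, jointly Gaussian centered vectors satisfy $\mathrm{Var}(Z^TZ')\le2\|\mathrm{Cov}Z\|_F\|\mathrm{Cov}Z'\|_F$. In $\mathbb E\hat v^2$, the squared means of the inner sums thus contribute at most $b^2s\Xi$, and their variances at most $4b^2s\Xi$. Similarly $\mathrm{Var}\,D\le8b^2s\Xi$. We may take
$$v^2=8b^2s\,\Xi. \tag{12}$$

**The residual statistic.** Let $L=n-s>K$. Take $U_1=P_L(X_1,\dots,X_L)^T$ and $U_2=P_L(X_{s+1},\dots,X_n)^T$. These are the images, under one matrix $A$, of two stretches of $Y$ of length $L-K$. Let $\mathcal T=\{A\Gamma A^T:\Gamma\text{ symmetric Toeplitz}\}$, which has dimension at most $n$. Again (10) holds under $\mathcal H_0(q)$.

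For a symmetric $E$ with $\|E\|_F=1$, we have $\mathrm{Var}(U_1^TEU_1)\le2b^2$. Summing over an orthonormal basis of $\mathcal T$ gives $\mathbb E\hat v^2\le\|\mathrm{Cov}\,U_1\|_F^2+2b^2n\le3b^2n$. Since $\mathrm{Var}\,D\le8b^2n$, we may take
$$v^2=8b^2n. \tag{13}$$

Under $\mathbb P_{k,\delta}$ we use $b=\max(1,1+\delta)$, for which $|\delta|/b\ge(|\delta|\wedge1)/2$.

## 5 Power of the best test

### 5.1 Power in the single-frequency case

**Theorem 1.** *Fix $\theta<1$ and $\alpha\in(0,1)$. Let $q=(1-z)^K$ with $K\le\theta n$, and let $k_*$ and $N$ be given by (1). There are positive constants $c,C$ depending on $\theta$, and $C'$ depending on $(\theta,\alpha)$, such that the following hold for the alternatives $\mathbb P_{k,\delta}$.*

*(i) Every test of level $\alpha$ has power at most $\alpha+C|\delta|\sqrt{1+N}$. If $k\le k_*$, its power is at most*
$$\alpha+C|\delta|\exp\{-c(k_*-k)^{3/2}k_*^{-1/2}\}.$$

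*(ii) Some test of level $\alpha$, depending on $k$, has power at least $1-\alpha$ whenever $(|\delta|\wedge1)\sqrt N\ge C'$. Some test of level $\alpha$, depending on neither $k$ nor $\delta$, has this power whenever $(|\delta|\wedge1)\sqrt N\ge C'\log^3(2+N)$.*

*(iii) For a fixed $\delta\ne0$, the change is detectable if and only if $(k-k_*)/k^{1/3}\to+\infty$.*

*Remark 3.* The null law used for (i) is that of a white noise plus a jointly Gaussian polynomial of degree less than $K$. Its generalized spectral density is constant. The smoothness assumption of Kouamo et al. (2011) would therefore not weaken the lower bound.

*Proof.* **Step 1.** Let $\Pi$ be the projection onto the first $k$ coordinates. Apply Lemma 1 with $X^0$ a standard white noise. The divergence is at most
$$\tfrac12\sum_i\{\delta\mu_i-\log(1+\delta\mu_i)\},$$
where the $\mu_i\in[0,1]$ are the eigenvalues of $P\Pi P$. They satisfy $\sum\mu_i^2\le\sum\mu_i=R_k$.

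If $|\delta|\sqrt{R_k}\le1/2$, the divergence is at most $\delta^2R_k/2$. By Pinsker's inequality the power is then at most $\alpha+2|\delta|\sqrt{R_k}$, and this bound is trivial otherwise. Proposition 1 gives (i). For fixed $\delta$, the divergence is at most a constant times $1+N$, which gives necessity in (iii).

**Step 2.** Use the scalogram statistic with the filter of Proposition 2. Let the change occur at $k'$, where $0\le k'-k\le s/8$. Then $\mathbb EW_i^2=1+\delta\sum_{t\le k'-i}h_t^2$, so
$$\mathbb ED=\delta\sum_th_t^2\,\big(s-|k'-t-s+1|\big)_+ .$$
For $N_0$ large, (5) puts at least half of the energy of $h$ on $|t-t_0|\le s/8$. The last factor is at least $s/8$ there. Hence $|\mathbb ED|\ge|\delta|s/16$.

Writing $\tau=(t+\tau-t_0)-(t-t_0)$ and using (5), we find $|\gamma_h(\tau)|\le\min(1,2B/|\tau|)$. Thus $\Xi\le1+8B\le Cs/N$. By (11) and (12),
$$\mathbb P_{k',\delta}(T\le x)\le\frac{C(1+x^2)}{(|\delta|\wedge1)^2N}. \tag{14}$$
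With $k'=k$ and (10), this proves the first assertion of (ii) and sufficiency in (iii).

**Step 3.** Write $N(k)$ and $s(k)$ to show the dependence on $k$. Let $k_1$ be the first integer with $N(k_1)\ge N_0$. Put $k_{i+1}=k_i+\lfloor s(k_i)/8\rfloor+1$, and keep the $k_i\le n/2$. Let $T_i$ be the statistic of Step 2 for $k_i$, and reject if $T_i>xi^3$ for some $i$. By (10), the level is at most $10x^{-2/5}\sum i^{-6/5}$, which is below $\alpha$ for a large constant $x$.

The distances $k_i-k_*$ grow geometrically, and so do the $N(k_i)$. If $k_i\le k<k_{i+1}$, it follows that $i\le C\log(2+N(k))$, while $N(k)\le CN(k_i)$. Now apply (14) to $T_i$. ∎

### 5.2 Power at a given scale

We turn to spectral changes. Let $f$ be even, positive, $2\pi$-periodic and continuously differentiable. Let $g$ be an even continuous function on $\mathbb R$ with $\omega=\max\operatorname{supp}g\in(0,\pi]$ and $\min f+\min g>0$. Both functions are fixed.

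Under the alternative, $(X_t)_{t\le k}$ and $(X_t)_{t>k}$ are independent stretches of centered stationary Gaussian processes. Their spectral densities on $[-\pi,\pi]$ are $f(\lambda)+g(2^j\lambda)$ and $f(\lambda)$. The scale index $j\ge0$ may depend on $n$.

**Theorem 2.** *Let $q=(1-z)^K$, $k\le n/2$ and $2^{-j}k\to\infty$. Put*
$$K_*=2\sqrt{k(n-k)}\,\sin(2^{-j-1}\omega).$$
*The above change is detectable if $\limsup K/K_*<1$, and is not detectable if $\liminf K/K_*>1$.*

*Proof.* Write $e_\lambda(t)=e^{\mathrm i\lambda t}$. We start from
$$(\mathcal Lu)_t=\sigma(t)(2u_t-u_{t+1}-u_{t-1})+(\sigma(t-1)-\sigma(t))(u_t-u_{t-1}).$$
For $\chi\in C^2$ and $M_a=\max_{[t-1,t+1]}|\chi^{(a)}|$, Taylor's formula gives
$$\big|\mathcal L(\chi e_\lambda)_t-4\sigma(t)\sin^2(\lambda/2)\chi(t)e_\lambda(t)\big|\le\sigma(t)(2|\lambda|M_1+M_2)+n(|\lambda|M_0+M_1). \tag{15}$$
Note that $K_*^2\asymp kn4^{-j}$.

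**Step 1.** Suppose $K_*^2/K^2\le r<1$. We claim that
$$\|P\Pi e_\lambda\|^2\le C2^j\qquad\text{for }|\lambda|\le2^{-j}\omega. \tag{16}$$
Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $i\ge0$, put
$$\chi_i(x)=w(x)^i\chi(2^{-j}(k-x)),\qquad w(x)=4\sigma(x)\sin^2(\lambda/2)/K_*^2 .$$
On $[0,k]$ we have $0\le w\le1$ and $|w^{(a)}|\le2k^{-a}$ for $a=1,2$. Hence $|\chi_i^{(a)}|$ is at most $C(1+i)^2k^{-a}$ on $[0,k-2^{j+1}]$, and at most $C(1+i)^22^{-ja}$ beyond.

For $\chi_i$, the right side of (15) vanishes when $t>k$. It is $O((1+i)^2kn4^{-j})$ at $O(2^j)$ sites and $O((1+i)^2n2^{-j})$ at the others. Since $k\ge2^j$,
$$\|\mathcal L(\chi_ie_\lambda)-K_*^2\chi_{i+1}e_\lambda\|\le C(1+i)^2K_*^22^{j/2}.$$
By (2), $\|Pu\|\le K^{-2}\|P\mathcal Lu\|$ for every $u$. The numbers $y_i=\|P(\chi_ie_\lambda)\|\le\sqrt k$ therefore satisfy
$$y_i\le r\{y_{i+1}+C(1+i)^22^{j/2}\}.$$
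Iterating gives $y_0\le C2^{j/2}$. As $\Pi e_\lambda$ and $\chi_0e_\lambda$ differ at $O(2^j)$ sites, (16) follows.

Let $\Sigma_1$ be the covariance under the alternative and $\Sigma_0$ the Toeplitz matrix of $f$. Then
$$\Sigma_1-\Sigma_0=\int_{-\pi}^\pi g(2^j\lambda)(\Pi e_\lambda)(\Pi e_\lambda)^*d\lambda-E,$$
where $E$ consists of the two off-diagonal blocks of $\Sigma_0$. If $\gamma$ is the autocovariance of $f$, then $\|E\|_F^2\le2\sum_{\tau\ge1}\tau\gamma(\tau)^2<\infty$. Together with (16), this gives $\|P(\Sigma_1-\Sigma_0)P\|_F=O(1)$.

Both covariances have their eigenvalues in a fixed compact subset of $(0,\infty)$. The divergence in Lemma 1 is therefore bounded, and the change is not detectable.

**Step 2.** Suppose $\limsup K/K_*<1$. For $\xi\in(0,\omega)$ and $\eta>0$, put
$$s=\lfloor\eta k\rfloor,\quad L=n-2s+1,\quad t_0=k-s,\quad\lambda=2^{-j}\xi,\quad\mu=4t_0(L-t_0)\sin^2(\lambda/2).$$
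Choose $\xi$ close to $\omega$ with $g(\xi)\ne0$, and $\eta$ small, so that $\limsup K^2/\mu<1$.

Let $B=\sqrt{2^jk}$, so that $\lambda B\to\infty$ and $B=o(k)$. Let $u\in\mathbb R^L$ be the unit vector proportional to $\chi((t-t_0)/B)\cos\lambda t$, where $\chi$ is now a smooth nonzero function supported in $[-1,1]$. Before normalization this vector has norm of order $\sqrt B$. Applying (15) on $\{1,\dots,L\}$ gives
$$\|(\mathcal L-\mu)u\|\le C\{kn(\lambda/B+B^{-2})+n(\lambda+1/B)+nB\lambda^2\}=o(\mu).$$
By (2), $\|u-P_Lu\|\le\|(\mathcal L-\mu)u\|/(\mu-K^2)\to0$.

Use the scalogram statistic with $h=P_Lu/\|P_Lu\|$. Replacing $h$ by $u$ changes each $\mathbb EW_i^2$ and each $\gamma_h(\tau)$ by $o(1)$, uniformly. In particular $\Xi=o(s)$. Apart from $O(B)$ indices, the translates of $u$ lie in the first regime for $i<s$ and in the second for $i\ge s$. The Fourier energy of $u$ concentrates within $o(2^{-j})$ of $\pm\lambda$. Hence $\mathbb ED=2\pi g(\xi)s+o(s)$, whereas $v=o(s)$ by (12). Lemma 2 concludes the proof. ∎

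### 5.3 Power in the multiple-frequency case

**Theorem 3.** *Consider the alternatives $\mathbb P_{k,\delta}$ with $k/n\to\kappa\in(0,1/2]$, where $\delta>-1$ may depend on $n$. Let $K/n\to\theta<1$.*

*(i) Suppose $\theta<\min\{2\sqrt{\kappa(1-\kappa)},1-\kappa\}$. For every sequence $q\in\mathcal Q_K$, the change is detectable if and only if $\sqrt n|\delta|\to\infty$.*

*(ii) Suppose $\theta>\min\{2\sqrt{\kappa(1-\kappa)},1-\kappa\}$. For at least one of the sequences $q=(1-z)^K$ and $q=1-z^K$, there are $c,C>0$ such that, for large $n$, every test of level $\alpha$ has power at most $\alpha+C|\delta|e^{-cn}$.*

*Proof.* (i) Choose $\eta\in(0,\kappa)$ so small that
$$\frac\theta{1-\eta}<\theta_*(x)\qquad\text{for all }x\in\Big[\frac{\kappa-\eta}{1-\eta},\frac\kappa{1-\eta}\Big].$$
Use the residual statistic with $s=\lfloor\eta n\rfloor$. We have
$$\mathbb ED=\delta\sum_{k-s<t\le k}(P_L)_{tt}.$$
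For large $n$, the smallest term of this sum is bounded away from zero. Otherwise a subsequence would contradict Proposition 3, applied with $L$ in place of $n$. By (13), $|\mathbb ED|/v\ge c(|\delta|\wedge1)\sqrt n$, which proves sufficiency.

Conversely, standard white noise belongs to $\mathcal H_0(q)$. The divergence of $\mathbb P_{k,\delta}$ from it is bounded along any subsequence on which $\sqrt n|\delta|$ is bounded.

(ii) If $\theta>2\sqrt{\kappa(1-\kappa)}$, then $k_*-k\ge cn$ for large $n$, and Theorem 1(i) applies.

If $\theta>1-\kappa$, then $K\ge n-k\ge k$ for large $n$. The differences $Y_t=X_t-X_{t-K}$ then involve disjoint pairs of observations, each with one member in either regime. They are independent with variance $2+\delta$. Thus $\mathbb P_{k,\delta}$ itself belongs to $\mathcal H_0(1-z^K)$. ∎

## 6 Some examples

**A change at a fixed fraction of the sample.** The table gives the critical value of $K/n$ for a variance change in white noise, from Theorems 1 and 3.

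| $k/n$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|---|
| $q=(1-z)^K$ | 0.199 | 0.436 | 0.600 | 0.800 | 0.917 | 1 |
| worst $q\in\mathcal Q_K$ | 0.199 | 0.436 | 0.600 | 0.800 | 0.700 | 0.500 |

Against arbitrary unit roots, the change that is hardest to hide lies one fifth of the way into the sample.

**An early change.** Let $k=\lfloor\sqrt n\rfloor$ and $q=(1-z)^K$ with $K=\lfloor an^{3/4}\rfloor$. Every admissible filter is much longer than the first regime. Yet for $a<2$ we have $N\asymp k$, and the detection rate for known $k$ is $k^{-1/2}$, as it is without differencing. For $a>2$, the power of any test exceeds its level by at most $C|\delta|e^{-c\sqrt n}$.

**A slowly growing order.** Let $K=\lfloor\log n\rfloor$ and $k=\lfloor n/2\rfloor$. For the spectral changes of Theorem 2, the critical scale is $2^j\sim\omega n/(2\log n)$. No choice of wavelet, boundary correction or statistic can improve the constant.

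These results leave open the case of equality in Theorems 2 and 3, and general $q$ when $k=o(n)$. We do not claim that the logarithmic factor for unknown $k$ in Theorem 1 is optimal. The critical values from (10) are conservative and serve to establish the boundaries.
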